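\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{fullpage}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{Pr}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\scF}{\mathcal{F}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\scB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}

\title{The limits of recapture in traceroute sampling:\\
how many monitors it takes to map a scale-free random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The usual remedy for the bias of traceroute sampling is to add monitors and to merge or compare what they see. This paper determines when that remedy works in the configuration model with i.i.d.\ degrees of finite mean and minimum at least 3, when each monitor observes a first-in, first-out breadth-first tree. A bounded number of random monitors can see all but an arbitrarily small fraction of the edges if and only if the degrees have finite variance, and in that case we find the joint limit law of the trees at a random vertex. For power-law degrees with exponent $2<\tau<3$, any $n^{o(1)}$ monitors, wherever they are placed, see the same tree up to $o(n)$ edges. At almost every vertex, capture-recapture estimation then corrects nothing. In this range, with ties broken by port number, $n^{(3-\tau)/(\tau-1)}$ random monitors see almost all edges. With any smaller exponent, every estimator gets an expected constant fraction of the individual degrees wrong. The last bound also holds when ties are broken by perturbing the edge lengths.
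\end{abstract}

\section{Introduction}
A map of the internet is drawn from a handful of viewpoints. Each monitor traces its routes to a long list of targets and reports something close to a tree. A tree has average degree less than 2, so one monitor must overlook much of any denser network, and it can distort the degree distribution badly \cite{LBCX,CM,ACKM}.

There are two natural responses. One is to merge the reports of more monitors. Simulations suggest that a moderate number is enough \cite{DABVV,GLM}, perhaps a number proportional to the average degree \cite{CM}.

The other, due to Flaxman and Vera \cite{FV}, is to compare the reports. They treat the edges at a vertex as an animal population, and estimate its size from the overlap between the catches of two monitors. Their theoretical argument concerns Erd\H{o}s-R\'enyi graphs of large average degree, and they point out the difficulty of analyzing two breadth-first trees in a sparse graph.

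Both responses assume that a second monitor sees something new. This paper shows that in random graphs with given degrees, the truth of this assumption depends on the variance of the degrees. It fails completely for power laws with exponent between 2 and 3, which is the range reported for the internet \cite{FFF}.

\subsection{Our contribution}
We work in the configuration model with i.i.d.\ degrees distributed as $D\ge3$, where $\E D<\infty$, and every vertex is a target. Unless we say otherwise, a router forwards each packet through its lowest-numbered port on a shortest path. This produces the breadth-first trees of \cite{ACKM}. There are three results.
\begin{enumerate}
\item \emph{A dichotomy} (Theorem \ref{thm:fixed}). If $\E D^2<\infty$, we find the joint limit law, at a random vertex, of the trees of any fixed number $k$ of random monitors. In the limit they miss an expected fraction at most $(\frac{\nu-1}{\nu+1})^k$ of the edges, where $\nu=\E[D(D-1)]/\E D$. If $\E D^2=\infty$, the missed fraction stays above a positive constant that does not depend on $k$.
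\item \emph{The failure of recapture} (Theorem \ref{thm:same}). If $\Pr[D=j]\sim cj^{-\tau}$ with $2<\tau<3$, then the trees of any $n^{o(1)}$ monitors agree up to $o(n)$ edges, even if the monitors are placed with full knowledge of the graph. This holds whenever routers rank their ports by a local rule.
\item \emph{The exact exponent} (Theorems \ref{thm:profile} and \ref{thm:lower}). For the same degrees, we compute the fraction of edges seen by $n^\gamma$ random monitors, for every $\gamma$. It tends to 1 if and only if
\[
\gamma\ \ge\ \theta:=\frac{3-\tau}{\tau-1}.
\]
For $\gamma<\theta$, no processing of the data recovers almost all individual degrees. This lower bound also holds for the perturbed edge lengths used in the experiments of \cite{LBCX,FV}.
\end{enumerate}
For example, $\tau=2.2$ gives $\theta=2/3$. The number $n^\theta$ is the order of $\sum_vd_v^2/\sum_vd_v$, the empirical counterpart of $\nu$, whereas the average degree stays bounded.

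The proofs search outward from the \emph{target} instead of from the monitors. Given the distance layers around a target, the routes toward it have the law of the ancestral lines in an exchangeable population model. One exploration therefore describes all monitors at once.

\subsection{Related work}
Lakhina, Byers, Crovella, and Xie \cite{LBCX} demonstrated the bias experimentally. Clauset and Moore \cite{CM} analyzed one monitor in $G_{n,p}$. Achlioptas, Clauset, Kempe, and Moore \cite{ACKM} analyzed one monitor in the configuration model and left several monitors as an open problem. Bhamidi, Goodman, van der Hofstad, and Komj\'athy \cite{BGHK} treated one monitor with random edge lengths, rewrote the answer of \cite{ACKM} in terms of branching processes, and again asked about several sources. For $k=1$, Theorem \ref{thm:fixed}(a) reduces to their formula.

The earlier analyses of several monitors in this model that we know of are mean-field approximations \cite{DABVV,Dal}, which neglect correlations between routes or between trees. Theorem \ref{thm:same} shows that for $2<\tau<3$ the correlation between trees is as strong as it can be. Barford, Bestavros, Byers, and Crovella \cite{BBBC} observed in real measurements that extra monitors add little.

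The closest mathematical work concerns competition on infinite-variance graphs. With exponential edge lengths, one of two competitors takes almost every vertex \cite{DH}, and the limiting tree degree in \cite{BGHK} involves only explosion times near the target. With unit lengths, van der Hofstad and Komj\'athy \cite{HK} decide ties by coin flips. They show that competitors with similar growth rates coexist, and otherwise they find the polynomial size of the loser's territory. They conjecture that coexistence may fail when ties are decided in proportion to the number of neighbors, which is essentially what port routing does. We borrow from \cite{HHZ,HK} the method of following neighborhoods through layers of increasing and then decreasing degree. That the flow through an edge should be determined by its neighborhood is an idea of Aldous and Bhamidi \cite{AB}.

\subsection{Outline of what follows}
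Section \ref{sec:model} defines the model, and Section \ref{sec:explore} sets up the exploration from a target. Section \ref{sec:fixed} proves the dichotomy. Section \ref{sec:sf} treats scale-free graphs, and Section \ref{sec:end} lists what remains open.

\section{Sampling Model}
\label{sec:model}
Let $D\ge3$ be an integer random variable with $p_j=\Pr[D=j]$ and $\mu=\E D<\infty$. Let $d_1,\dots,d_n$ be independent copies of $D$, conditioned on $\ell=\sum_vd_v$ being even. We take $n$ even, so that this event has probability at least $1/2$. Vertex $v$ has \emph{ports} numbered $1,\dots,d_v$, and a uniformly random pairing of all ports gives the edges of the multigraph $G$. The \emph{volume} of a set of vertices is its number of ports. Define $X\ge2$ by $\Pr[X=j]=(j+1)p_{j+1}/\mu$, so that $\nu=\E X$.

We call $D$ \emph{scale-free} if $p_j\sim cj^{-\tau}$ with $2<\tau<3$. In that case we put $a=\tau-2$, so $\Pr[X\ge x]\sim c'x^{-a}$ and $\theta=(1-a)/(1+a)$. We write whp for ``with probability tending to 1''.

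Encode a walk from $s$ by the numbers of the ports through which it leaves its vertices. Order walks by length, and walks of equal length lexicographically. In \emph{port routing}, the route from $s$ to a vertex, or to a set $S$ of vertices, is the first walk that ends there. Equivalently, each vertex forwards through its lowest-numbered port that leads closer to $S$. A prefix of a route is the route to its endpoint, so the routes from $s$ form a tree $T_s$. It is the tree built by breadth-first search with a first-in, first-out queue.

We also consider two other rules.
\begin{itemize}
\item In \emph{local routing}, the port numbers at each vertex are replaced by a ranking. The ranking may depend on the monitor, on random bits independent of $G$, and on the labeled graph within a fixed distance $R$ of the vertex. Examples are port routing, preferring neighbors of high degree, and preferring neighbors of low index as in \cite{CM}. In the last example, erasing loops and merging parallel edges does not change the trees.
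\item In \emph{perturbed routing}, edges have i.i.d.\ lengths uniform on $[1-1/n,1+1/n]$, and $T_s$ is the shortest-path tree.
\end{itemize}

The data from a set $K$ of monitors consist of $K$ and the vertex-labeled trees $T_s$, $s\in K$. An edge is \emph{seen} if it lies in one of these trees. \emph{Random monitors} are i.i.d.\ uniform vertices, independent of $G$. We write $\miss_n(k)$ for the expected fraction of edges that $k$ random monitors do not see.

\section{Exploration Technique}
\label{sec:explore}
Let $S$ be a set of vertices, and let $L_j$ be the set of vertices at distance $j$ from $S$. A port of $L_j$ is a \emph{back port} if it is paired into $L_{j-1}$, and is \emph{free} otherwise. Let $H_j$ be the set of free ports of $L_j$, let $Z_j=|H_j|$, and let $V_j$ be the volume of $L_0\cup\dots\cup L_j$. For $w\in L_{j+1}$, let $\phi_j(w)\in H_j$ be the partner of the lowest-numbered back port of $w$. Under port routing, all routes to $S$ follow the maps $\phi_j$.

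Let $\scF_j$ record the degrees and the partners of all ports of $L_0,\dots,L_{j-1}$. Given $\scF_j$, the remaining ports are paired uniformly. Let $\scL$ record the degrees, all the layers, and which ports are back ports.

Throughout, $v$ is a vertex chosen independently of the pairing. Either $S=\{v\}$, or $S$ consists of the neighbors of $v$ through specified ports, in which case we take $r\ge2$ below.

\begin{lemma}\label{lem:sym}
Given $\scF_r$ and $\scL$, the law of the pairing is invariant under permutations of each $H_j$ with $j\ge r$. In particular, the maps $\phi_j\colon L_{j+1}\to H_j$, $j\ge r$, are independent uniform injections.
\end{lemma}

\emph{Proof:}
For a permutation $\sigma$ of $H_j$, extended by the identity, replace every pair $\{h,h'\}$ by $\{\sigma h,\sigma h'\}$. Every edge joins the same layers as before, and every back port still leads to the preceding layer. So $S$, $\scF_r$ and $\scL$ are unchanged. The operation is a bijection on pairings which replaces $\phi_j$ by $\sigma\circ\phi_j$ and fixes the other maps. Now apply independent uniform permutations.
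\proofend

This is the genealogy of a Cannings model \cite{Can}. For an $\scF_r$-measurable set $A\subseteq H_r$, let $Q(A)$ be the fraction of all vertices that lie in a layer beyond $r$ and whose port route arrives in $L_r$ through $A$. If $\lambda_r$ is the fraction of vertices in layers beyond $r$, then
\begin{equation}\label{eq:mean}
\E[Q(A)\mid\scF_r,\scL]=\lambda_r|A|/Z_r .
\end{equation}

The next two lemmas are standard. The first is due to Gkantsidis, Mihail, and Saberi \cite{GMS}.

\begin{lemma}\label{lem:exp}
There is $c>0$ such that whp at least $ct$ edges leave every vertex set of volume $t\le\ell/2$. Hence whp $G$ is connected, its diameter is $O(\log n)$, and $Z_j\ge c\min(V_j,\ell-V_j)$ for all $j$.
\end{lemma}

\emph{Proof:}
Put $I_t=t\log\frac\ell t+(\ell-t)\log\frac{\ell}{\ell-t}\ge t$. A set of volume $t$ has at most $t/3$ vertices, and $n\le\ell/3$, so there are at most $e^{I_t/3}$ such sets. A given set of $2i$ ports is paired within itself with probability $\binom{\ell/2}{i}/\binom{\ell}{2i}=O(e^{-I_{2i}/2})$. For small $c$, some set of volume $t$ therefore fails with probability
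\[
O\Big(e^{I_t/3}\,e^{-(1-c)I_t/2}\sum_{b\le ct}\tbinom tb\Big)=O(e^{-I_t/7})=O\big((t/\ell)^{t/7}\big).
\]
These bounds sum to $o(1)$.
\proofend

Let $(B_j)$ denote a Galton-Watson process with $B_0=1$ and offspring $X$. It counts the free ports $j$ steps beyond a given port. A random vertex is modeled by $D$ independent such processes. A random edge $uv$ is modeled by two, $B^u$ and $B^v$, with $B^u_1=d_u-1$ and $B^v_1=d_v-1$. In the layers around $v$, this gives $Z_j=B^u_j+B^v_{j+1}$.

\begin{lemma}\label{lem:couple}
The explorations from a bounded number of uniform vertices or edges can be coupled with independent trees of this kind, so that whp they agree and are disjoint up to any fixed depth. If $D$ is scale-free, this remains true until more than $n^\delta$ ports have been found, where $\delta=a/10$.
\end{lemma}

\emph{Proof:}
Let $n_j$ count the vertices of degree $j$, and put $\Delta=\sum_jj|n_j/n-p_j|$. While at most $N=o(n)$ ports have been found, each pairing step can be coupled with a new vertex having $X$ free ports, with error $O(\Delta+N/n)$. We have $\E\Delta\to0$. In the scale-free case, splitting the sum at $j=n^{1/8}$ gives $\E\Delta=O(n^{-1/4}+n^{-a/8})$. Sum the errors over $N$ steps.
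\proofend

\section{Theoretical analysis: a fixed number of monitors}
\label{sec:fixed}
Run several independent copies of $(B_j)$, possibly with shifted indices. By exchangeability, the share of one copy in the total population is a bounded martingale, and so it converges. In particular, for $d$ copies we may define $\pi_i=\lim_jB^{(i)}_j/\sum_{i'\le d}B^{(i')}_j$. Since $B_j\ge2^j$, the law of large numbers gives $B_{j+1}/B_j\to\nu$ in probability, including when $\nu=\infty$.

In each tree $T_s$, a port of $v$ leads to the parent of $v$, leads to a child, or is unused.

\begin{theorem}\label{thm:fixed}
Consider port routing with a fixed number $k$ of random monitors.

(a) Suppose $\E D^2<\infty$. The degree of a uniform vertex and the roles of its ports in the $k$ trees converge jointly in distribution to the following. Draw $D$, and then $\pi_1,\dots,\pi_D$. Independently for each monitor, choose the parent port according to $\pi$, draw an exponential variable $\xi$ of mean 1, and let each other port $i$ lead to a child independently with probability $e^{-(\nu^2-1)\pi_i\xi}$. Moreover,
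\[
\lim_{n\to\infty}\miss_n(k)\le\Big(\frac{\nu-1}{\nu+1}\Big)^k,
\]
with equality when $D$ is constant.

(b) If $\E D^2=\infty$, there is $c>0$ such that $\liminf_n\miss_n(k)\ge c$ for every $k$.
\end{theorem}

\emph{Proof of (a):}
We first show that, for $\scF_r$-measurable $A\subseteq H_r$,
\begin{equation}\label{eq:conc}
Q(A)-|A|/Z_r\to0\quad\text{in probability, as $n\to\infty$ and then $r\to\infty$.}
\end{equation}
For fixed $r$ we have $\lambda_r\to1$, so by (\ref{eq:mean}) it suffices to bound the variance of $Q(A)$ given $\scF_r$ and $\scL$. Routes through different vertices of $L_{r+1}$ enter $A$ with nonpositive correlation. The variance is therefore at most the probability that the routes from two random sources share a vertex of $L_{r+1}$.

One source lies on the route of the other with probability $O(\log n/n)$. Otherwise the routes must step from distinct vertices of $L_{j+1}$ to a common vertex of $L_j$, for some $j>r$. By Lemma \ref{lem:sym}, this has probability at most $\sum_{w\in L_j}d_w^2/Z_j^2$.

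Fix $\eps<1/2$. After discarding at most a fraction $\eps^2$ of the pairs of sources, we need only consider layers with at least $\eps n$ vertices beyond them. For these, $Z_j\ge c\min(V_j,\eps n)$. List the vertices as $w_1,w_2,\dots$ in order of discovery, starting with $v$ and its neighbors. If $w_i\in L_j$ with $j>r$, then $i>r$ and $V_j\ge\max(i,d_{w_i})$. So whp the variance is at most
\[
\eps^2+o(1)+\frac1{c^2}\sum_{r<i\le n/2}\min\Big(1,\frac{d_{w_i}^2}{i^2}\Big)+\frac{\sum_wd_w^2}{(c\eps n)^2}.
\]
The last term tends to 0. Each new vertex is chosen among the undiscovered ones in proportion to its degree. Hence, given the degrees, $\Pr[w_i=w]\le d_w/n$ for $2\le i\le n/2$. Also $\sum_{i>r}\min(1,d^2/i^2)\le\min(2d,d^2/r)$. The sum over $i$ thus has expectation $O(\E[D^2\min(1,D/r)])$, which tends to 0 as $r\to\infty$. This proves (\ref{eq:conc}).

Now condition on $d_v=d$, and let $u_i$ be the neighbor through port $i$. We may assume that the exploration from $v$ is a tree to depth $r+1$ and does not contain the source $s$. For a set $I$ of ports and a port $j\notin I$, consider the event that $j$ leads to the parent in $T_s$ and every $i\in I$ leads to a child. Take $S=\{u_i:i\in I\}$, or $S=\{v\}$ if $I$ is empty.

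The event holds exactly when the route from $s$ to $S$ enters $v$ through port $j$. One direction is immediate. For the other, suppose that the route to $S$ is $\omega i_0$, where the walk $\omega$ ends at $v$. For $i\in I$, the route to $u_i$ lies between $\omega i_0$ and $\omega i$ in our order, so it also begins with $\omega$.

Apply (\ref{eq:conc}) to the ports of $H_r$ that descend from port $j$. The fraction of sources for which the event holds is approximated by
\[
\frac{B^{(j)}_{r-1}}{\sum_{i\notin I}B^{(i)}_{r-1}+\sum_{i\in I}B^{(i)}_{r+1}}
\ \longrightarrow\
\frac{\pi_j}{1+(\nu^2-1)\sum_{i\in I}\pi_i}\qquad(r\to\infty),
\]
with $r$ in place of $r-1$ when $I$ is empty. The limit is the probability of the same event in the stated construction, given $\pi$. By inclusion-exclusion, these probabilities determine the law of the roles. Given $G$ and $v$ the monitors are independent, so the joint convergence follows.

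In the limit, one monitor leaves port $i$ unused with conditional probability
\[
\frac{(\nu^2-1)\pi_i(1-\pi_i)}{1+(\nu^2-1)\pi_i}\le\frac{\nu-1}{\nu+1}.
\]
This inequality rearranges to $(1-(\nu+1)\pi_i)^2\ge0$, and it is an equality for constant $D$. The degrees are uniformly integrable, so we may pass from a uniform vertex to a uniform port.

\medskip
\emph{Proof of (b):}
Put $M(B,B')=\lim_jB_j/(B_j+B'_{j+1})$, and let $uv$ be a uniform edge. By (\ref{eq:mean}), the probability that $B^u_r/(B^u_r+B^v_{r+1})\le\eps$ and that some monitor reaches $v$ through $uv$ is at most $k\eps+o(1)$. The same holds with $u$ and $v$ exchanged. Let $r\to\infty$ and then $\eps\to0$ to get
\[
\liminf_n\miss_n(k)\ge\Pr[M(B,B')=M(B',B)=0]
\]
for independent copies $B,B'$.

Suppose this probability is 0. Write $B\succ B'$ if $M(B,B')>0$, that is, if $\liminf_jB_j/B'_{j+1}>0$. If $B\succ B'\succ B''$, then $\liminf_jB_j/B''_{j+2}>0$. Since $\nu=\infty$, almost surely this rules out $B''=B$ and forces $M(B,B'')=1$. So seven independent copies are almost surely totally ordered by $\succ$, and $M=1$ for the 15 pairs that are not consecutive in the order.

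On the other hand, $M(B^u,B^v)$ is the share of one of $d_v$ exchangeable ports, so its mean is $\E[1/(X+1)]=1/\mu\le1/3$. The sum of $M$ over the 42 ordered pairs has mean at most 14, a contradiction.
\proofend

\emph{Discussion:}
Part (a) gives the limit law of the degree of a random vertex in the merged map, and of its capture-recapture estimate. The monitors are independent only after conditioning on $\pi$. We show next that in scale-free graphs one port takes nearly all the weight, which leaves almost nothing for the monitors to disagree about.

\section{Theoretical analysis: scale-free graphs}
\label{sec:sf}
Throughout this section $D$ is scale-free. Davies \cite{Dav} proved that if $\Pr[X\ge x]=\Theta(x^{-a})$ with $0<a<1$, then
\[
Y=\lim_{j\to\infty}a^j\log B_j
\]
exists and is finite almost surely. We derive the properties we need by the classical Laplace transform method (see \cite{SB}).

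\begin{lemma}\label{lem:Y}
The variable $Y$ is almost surely positive, its distribution function is continuous and strictly increasing on $(0,\infty)$, and $\Pr[Y>y]=O(e^{-y})$.
\end{lemma}

\emph{Proof:}
The function $\psi(t)=-\log\E e^{-tX}$ is increasing and concave, with $\psi(t)\ge2t$. Karamata's Tauberian theorem and the monotone density theorem give $\psi(t)\sim Ct^a$ and $t\psi'(t)/\psi(t)\to a$ as $t\to0$. Let $t_j$ be the $j$th inverse iterate of $\psi$ at $t$, and put $l_j(t)=-\log t_j$. Then $\E e^{-t_jB_j}=e^{-t}$ and $l_j\to\infty$.

We have $l_j=al_{j+1}+O(1)$, uniformly for bounded $t$. Hence $l_j(t)=a^{-j}\chi(t)+O(1)$ for a continuous positive function $\chi$. For $t<t'$, the ratios of successive differences $l_j(t)-l_j(t')$ tend to $1/a$. These differences are thus unbounded, so $\chi(t)>\chi(t')$. Since $\chi(\psi(t))=a\chi(t)$, the function $\chi$ is a decreasing bijection of $(0,\infty)$.

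Now $t_jB_j$ tends to 0 if $Y<\chi(t)$ and to $\infty$ if $Y>\chi(t)$. Thus $\Pr[Y<\chi(t)]\le e^{-t}\le\Pr[Y\le\chi(t)]$ for all $t$, which gives $\Pr[Y\le\chi(t)]=e^{-t}$. The tail bound follows from $\chi(t)=-\log t+O(1)$ for $t\le1$.
\proofend

For a small constant $\beta>0$, define the integer $r$ by
\begin{equation}\label{eq:r}
a\beta\log n<a^{-r}\le\beta\log n .
\end{equation}
If $\beta$ is small enough, then with probability as close to 1 as we like the trees have at most $n^\delta$ ports up to depth $r$ plus any given constant. Lemma \ref{lem:couple} then applies to that depth.

\subsection{Every monitor sees the same tree}

\begin{theorem}\label{thm:same}
Let $D$ be scale-free, and consider any local routing. For every $\zeta>0$ there is $\eps>0$ such that whp every nonempty set $K$ of at most $n^\eps$ vertices satisfies
\[
\Big|\bigcup_{s\in K}E(T_s)\setminus\bigcap_{s\in K}E(T_s)\Big|\le\zeta n .
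\]
\end{theorem}

\emph{Proof:}
Fix the random bits used by the rankings. Take $r$ from (\ref{eq:r}), and let $\scB(v)$ be the ball of radius $r+R+1$ around $v$. Call $v$ \emph{good} if
\begin{enumerate}
\item[(i)] $\scB(v)$ has volume at most $n^\delta$, and each of its vertices other than $v$ has exactly one back port;
\item[(ii)] all but a fraction $n^{-3\eps}$ of $H_r$ descends from one port of $v$, which we call its \emph{main port};
\item[(iii)] $\scB(v)$ meets $\scB(v')$ for at most $n^{3\delta}$ vertices $v'$ that satisfy (i).
\end{enumerate}
The limits $Y$ belonging to the ports of a vertex are almost surely distinct. Given $\zeta'>0$, we can therefore choose $\beta$, and then $\eps\le1/8$, so that a uniform vertex satisfies (i) and (ii) with probability at least $1-\zeta'/2$ for large $n$. By Lemma \ref{lem:couple} for two vertices, the fraction of such vertices is concentrated. Exploring two uniform vertices in turn shows that they both satisfy (i) and have intersecting balls with probability $O(n^{2\delta-1})$. So (iii) removes only $o(n)$ more vertices, and whp at least $(1-\zeta')n$ vertices are good. By (iii), no vertex lies in the balls of more than $n^{3\delta}$ good vertices.

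Fix a vertex $s$ and a constant $m$. Call $(v_1,\dots,v_m)$ a \emph{witness} if
\begin{enumerate}
\item[(W1)] each $v_i$ satisfies (i) and (ii), and their balls are disjoint and avoid $s$;
\item[(W2)] the route from $s$ to each $v_i$ avoids the other balls and does not arrive through the main port of $v_i$.
\end{enumerate}
We claim that a given tuple is a witness with probability at most $n^{-3\eps m}$.

On the event (W1), permute the set $H_r$ of each $v_i$, independently and uniformly. As in Lemma \ref{lem:sym}, this preserves the measure, the event (W1), the layers of the balls, and the main ports. Only ports in layers $r$ and $r+1$ get new partners, so the rankings outside the balls are preserved too.

Let $\omega_i$ be the first walk from $s$ that ends in $\scB(v_i)$ and has its other vertices outside all the balls. Its existence and its value are unaffected by the permutations. So is the vertex of layer $r+1$ reached by descending from its end. The back port of that vertex is now paired with a uniform port of $H_r$, independently for different $i$. Hence all $m$ descents avoid the main ports with probability at most $n^{-3\eps m}$. If the route to $v_i$ avoids the other balls, then it is $\omega_i$ followed by this descent. This proves the claim.

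Let $U_s$ be the set of good $v$ such that $s\notin\scB(v)$ and the parent port of $v$ in $T_s$ is not its main port. Suppose that the conclusion of Lemma \ref{lem:exp} holds and that $|U_s|\ge n^{1-2\eps}\ge n^{3/4}$. For $v\in U_s$, the ball of $v$ and the route to $v$ together meet at most $(n^\delta+O(\log n))n^{3\delta}\le n^{1/2}$ balls of good vertices. So at least half of the $m$-tuples from $U_s$ are witnesses. By the claim and Markov's inequality, this has probability at most $2n^{-\eps m}$. Taking $m>2/\eps$, we find that whp $|U_s|<n^{1-2\eps}$ for every $s$.

If $|K|\le n^\eps$, it follows that all but $n^\eps(n^{1-2\eps}+n^{3\delta})=o(n)$ good vertices have the same parent port in every $T_s$, $s\in K$. An edge in the union but not in the intersection must touch one of the other vertices, of which there are at most $2\zeta'n$. Since $\E D<\infty$, for small $\zeta'$ whp every set of that size has volume at most $\zeta n$.
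\proofend

\emph{Discussion:}
Let $N_s(u)$ be the set of neighbors of $u$ in $T_s$. The estimator of \cite{FV} is the median, over pairs of monitors, of $|N_s(u)||N_t(u)|/|N_s(u)\cap N_t(u)|$, where pairs with denominator below 3 are dropped. With $n^{o(1)}$ monitors, Theorem \ref{thm:same} says that $N_s(u)$ does not depend on $s$ for all but $o(n)$ vertices $u$. At these vertices the estimator returns the uncorrected degree if that is at least 3, and nothing otherwise. Perfect recapture suggests that the map is complete, although a fraction $1-2/\mu+o(1)$ of the edges is missing.

On real data, \cite{FV} reports a corrected average degree of $12.66$, against $12.52$ for the uncorrected average over vertices of degree at least 3. Real routing is not our model. Still, the theorem shows that agreement of this kind need not mean that little was missed.

\subsection{The fraction of edges seen}
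Let $Y'\le Y''$ be two independent copies of $Y$, sorted. Put $(x,x')=a^{-i}(Y',Y'')/\log n$, where the integer $i$ is chosen so that $\frac a{1+a}\le x<\frac1{1+a}$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_n=\max\{0,\ x-ax',\ (1-x')-a(1-x)\}.
\end{equation}

\begin{theorem}\label{thm:profile}
Let $D$ be scale-free, and consider port routing with $k=n^{\gamma+o(1)}$ random monitors, where $\gamma\ge0$ is fixed. Then whp the fraction of edges seen is $\Pr[\Gamma_n\le\gamma]+o(1)$. This probability equals $2/\mu$ for $\gamma=0$, and it equals $1$ for $\gamma\ge\theta$.
\end{theorem}

The proof follows the share of one port beyond the range of the branching approximation. Put
\[
f(z)=z+(1-a)\min(z/a,\,1-z)=\min\big(z/a,\ 1-a(1-z)\big).
\]
For $A\subseteq H_j$, let $A'$ be the set of free ports of the vertices $w\in L_{j+1}$ with $\phi_j(w)\in A$.

\begin{lemma}\label{lem:step}
Fix $0<y\le z<1$. Suppose that $Z_j$ and $V_j$ are $n^{z+o(1)}$, and that $A\subseteq H_j$ has size $n^{y+o(1)}$ and is chosen without looking at the pairing beyond $\scF_j$. Then whp:

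(a) the vertices of $L_{j+1}$ joined to $A$ have volume at most $n^{y/a+o(1)}$;

(b) $n^{y+o(1)}$ vertices $w$ have $\phi_j(w)\in A$, and $|A'|=n^{y'+o(1)}$, where $y'=y+(1-a)\min(y/a,\,1-z)$;

(c) $Z_{j+1}$ and $V_{j+1}$ are $n^{f(z)+o(1)}$.
\end{lemma}

\emph{Proof:}
We have $\E[D\min(D,M)]=O(M^{1-a})$. Markov's inequality over dyadic $M\le n$ shows that whp
\begin{equation}\label{eq:trunc}
\sum_wd_w\min(d_w,M)\le n^{1+o(1)}M^{1-a}\quad\text{for all }M\ge1;
\end{equation}
larger $M$ are covered because whp no degree exceeds $n$. Condition on $\scF_j$ and $A$. The number $\ell'$ of unpaired ports is at least $2n$ and is $O(n)$.

A port of $A$ is paired to a given vertex $w$ with probability at most $d_w/n$. Truncating degrees at $M$, we see from (\ref{eq:trunc}) that the volume in (a) is at least $M$ with probability at most $n^{o(1)}|A|M^{-a}$. This proves (a). By Lemma \ref{lem:sym} and (\ref{eq:trunc}) with $M=n/Z_j$,
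\[
\E|A'|=\frac{|A|}{Z_j}\E Z_{j+1}\le\frac{|A|}{Z_j}\sum_wd_w\min\Big(1,\frac{d_wZ_j}n\Big)\le n^{y+(1-a)(1-z)+o(1)}.
\]
Together with (a), this gives the upper bound on $|A'|$. At most $|A|$ vertices have $\phi_j(w)\in A$.

For the lower bounds, fix $0<\xi<\min(y/a,1-z)$, and note that $\xi<1/(1+a)$. By Chebyshev's inequality, the vertices with degree in $[n^\xi,2n^\xi)$ whp have volume $\Theta(n^{1-a\xi})$. Since $1-a\xi>z$, the undiscovered ones also have volume $W=\Theta(n^{1-a\xi})$. Let $N$ be the number of ports of $A$ paired to them. Then $\E N=|A|W/(\ell'-1)=n^{y-a\xi+o(1)}\to\infty$. Two given ports both count with probability $W(W-1)/((\ell'-1)(\ell'-3))$, so $N=(1+o(1))\E N$ whp.

The expected number of these ports that lead to a vertex with a second back port is at most $\E N\cdot2n^\xi Z_j/(\ell'-3)=o(\E N)$. So whp at least $n^{y-a\xi-o(1)}$ vertices have $\phi_j(w)\in A$ and have at least $n^\xi-1$ free ports. Letting $\xi$ tend to either end of its range gives the two lower bounds in (b).

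For (c), take $A=H_j$ and use $V_{j+1}\le V_j+Z_j+Z_{j+1}$.
\proofend

By passing to subsequences, the lemma holds uniformly for $(y,z)$ in compact sets. We may thus apply it with random exponents and iterate it a bounded number of times.

\medskip
\emph{Proof of Theorem \ref{thm:profile}:}
Let $e=uv$ be a uniform edge, with limits $Y^u$ and $Y^v$. Let $q$ be the fraction of vertices whose route to $v$ ends with $e$. Explore from $v$. Let $A_0$ consist of the port of $e$ at $v$, and let $A_{j+1}=A_j'$.

Outside an event of arbitrarily small probability, $Y^u$ and $Y^v$ lie in a fixed compact subset of $(0,\infty)$, and the coupling holds to the depth $r$ of (\ref{eq:r}). Then $|A_r|=n^{y_0+o(1)}$, and $Z_r$ and $V_r$ are $n^{z_0+o(1)}$, where
\[
y_0=\frac{a^{-r}Y^u}{\log n},\qquad z_0=\frac{a^{-r}\max(Y^u,Y^v/a)}{\log n}\le\delta .
\]
By Lemma \ref{lem:step}, the exponents at depth $r+i$ satisfy
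\[
y_{i+1}=y_i+(1-a)\min(y_i/a,\,1-z_i),\qquad z_{i+1}=f(z_i).
\]
For fixed $i$, whp
\[
n^{y_i-1-o(1)}\le q\le n^{y_i-z_i+o(1)}.
\]
The lower bound counts the sources in layer $r+i+1$. For the upper bound, the layers up to $r+i$ hold at most $\sum_{j<r+i}|A_j|\le n^{y_i+o(1)}$ of the sources, and (\ref{eq:mean}) with Markov's inequality covers the rest. Since $z_i\to1$, we obtain $q=n^{-g+o(1)}$, where $g=\lim_i(z_i-y_i)$.

The gap $z_i-y_i$ is nondecreasing, and $y_i\le a^{-i}y_0$. We have $y_i=a^{-i}y_0$ up to the first $i$ with $y_i/a\ge1-z_i$. From then on that inequality persists and the gap is constant. Therefore
\begin{equation}\label{eq:g}
g=\max_{i\ge0}\big(f^i(z_0)-a^{-i}y_0\big).
\end{equation}
This is nondecreasing in $z_0$ and nonincreasing in $y_0$. So the smaller value of $g$, over the two directions of $e$, is attained when the ends are named so that $Y^u\ge Y^v$. Name them so, and form $(x,x')$ from $(Y^v,Y^u)$.

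If $Y^u\ge Y^v/a$, then $y_0=z_0$ and $g=0$. Also $x'\ge x/a$, which makes (\ref{eq:Gamma}) zero. Otherwise, the terms in (\ref{eq:g}) increase until $f^i(z_0)=x$, where the term is $x-ax'$. The next term is $1-a(1-x)-x'$. After that, each step adds at most $\theta$ to $f^i(z_0)$ and at least $(1-a)x'/a\ge\theta$ to $a^{-i}y_0$. So $g=\Gamma_n$ in both cases.

We have shown that, given $G$ and $e$, a random monitor sees $e$ with probability $n^{-\Gamma_n+o(1)}$, whp. Let $0<\eps<\gamma$. Up to probability $o(1)$, the edge is seen if $\Gamma_n<\gamma-\eps$ and is unseen if $\Gamma_n>\gamma+\eps$. Where (\ref{eq:Gamma}) is positive, it decreases in $x'$ at rate at least $a$. Given $Y'$, the event $|\Gamma_n-\gamma|\le\eps$ therefore confines $\log Y''$ to an interval of length $O(\eps)$. By Lemma \ref{lem:Y}, the probability of this event tends to 0 with $\eps$, uniformly in $n$.

So $e$ is seen with probability $\Pr[\Gamma_n\le\gamma]+o(1)$. Two uniform edges are coupled to independent trees, and hence both are seen with probability $\Pr[\Gamma_n\le\gamma]^2+o(1)$. Chebyshev's inequality completes the case $\gamma>0$. Since $x'\ge x$, we always have $\Gamma_n\le(1-a)\max(x,1-x)\le\theta$.

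For $\gamma=0$, Theorem \ref{thm:same} shows that $n+o(n)$ of the $(\mu/2+o(1))n$ edges are seen. Returning to the original, independent $Y^u$ and $Y^v$, we have $\Pr[\Gamma_n=0]=2\Pr[Y^u\ge Y^v/a]$. The last event says that $e$ has the largest limit among the ports of $v$, which has probability $\E[1/(X+1)]=1/\mu$.
\proofend

\emph{Discussion:}
For every $\gamma>0$, we have $0<\Gamma_n\le\gamma$ whenever $Y''/Y'$ is slightly below $1/a$. This has positive probability. So $n^\gamma$ monitors do see a linear number of edges beyond one tree, and $\eps$ must depend on $\zeta$ in Theorem \ref{thm:same}.

\subsection{A lower bound for every estimator}

\begin{theorem}\label{thm:lower}
Let $D$ be scale-free, let $\gamma<\theta$, and consider port routing or perturbed routing with $k\le n^\gamma$ random monitors. There is $c>0$ such that, for large $n$, $\miss_n(k)\ge c$, and all estimates $\widehat d_1,\dots,\widehat d_n$ computed from the data satisfy
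\[
\E\,\#\{v:\widehat d_v\ne d_v\}\ge cn .
\]
The estimator may be randomized and may know the law of $D$.
\end{theorem}

\emph{Proof:}
Write the length of an edge $e$ as $1-1/n+2c_e/n$, where the \emph{cost} $c_e$ is uniform on $[0,1]$. Whp the diameter is $O(\log n)$, and then a perturbed route is the cheapest of the paths with the fewest edges. For port routing the costs are only a device. We show that an expensive edge between two vertices of a suitable equal degree is often unseen.

\emph{Step 1: cheap paths grow almost as fast as all paths.}
We thin the tree according to depth, in the spirit of \cite{BHK}. Given $B_1=b-1$, put $\widetilde B_1=b-1$. Let $\widetilde B_{j+1}$ count the offspring of those ports counted by $\widetilde B_j$ whose edges cost at most $2^{-j-1}$. Every retained path costs at most $1/2$. We claim that there is a constant $\kappa$ such that, for all large $b$, with probability at least $1/2$,
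\begin{equation}\label{eq:thin}
\log b-\kappa\le a^j\log\widetilde B_{j+1}\le a^j\log B_{j+1}\le\log b+\kappa\quad\text{for all large }j.
\end{equation}
The limit of $a^j\log B_{j+1}$ is the maximum of $b-1$ copies of $Y$. By Lemma \ref{lem:Y}, the upper bound fails with probability at most $1/4$ if $\kappa$ is large.

For the lower bound, suppose that $\widetilde B_j=N\ge C4^j$. Each of these $N$ ports is retained and has at least $(N/(C4^j))^{1/a}$ offspring with probability $\Omega(C2^j/N)$. No port does so with probability $e^{-\Omega(C2^j)}$, and for large $C$ these bounds sum to at most $1/4$. If no step fails, then
\[
a^j\log\widetilde B_{j+1}\ge\log(b-1)-\sum_{i\le j}a^{i-1}\log(C4^i).
\]
The series converges. For large $b$ this bound also maintains the hypothesis $\widetilde B_{j+1}\ge C4^{j+1}$, and (\ref{eq:thin}) follows.

\emph{Step 2: choice of the degree.}
Fix a small $\eps>0$ with $\gamma<\theta-4\eps$, and put $z=\frac1{1+a}-2\eps$. Take a large constant $\Lambda\ge(\kappa+1)/\eps$. Choose the integer $t$ with $\Lambda\le a^tz\log n<\Lambda/a$, and let $b=\lceil\exp(a^tz\log n)\rceil$. Then $b$ stays in a fixed finite range as $n$ grows, and
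\[
\frac{a^{-t}(\log b\pm\kappa)}{\log n}\in[z-\eps,z+\eps].
\]
With probability bounded away from 0, a uniform edge $e=uv$ has $d_u=d_v=b$ and $c_e>1/2$, and both of its trees satisfy the inequalities (\ref{eq:thin}) for $j=r-1$ and $j=r$. Here $r$ comes from (\ref{eq:r}), with $\beta$ small enough that the coupling applies and $r\le t$. Note that $t-r$ is bounded. We show that, up to probability $o(1)$, such an edge is unseen. By symmetry it suffices to consider routes to $v$, and for these we use only the conditions on the first $r$ layers around $v$.

Let $A_j$ now be the set of free ports of those vertices in $L_j$ that have a path of $j$ edges to $v$ ending with $e$. Thus $|A_r|=B^u_r$. Let $C_r\subseteq H_r$ be the set counted by $\widetilde B^v_{r+1}$. For $r\le j<t$, draw the costs of the edges leaving $H_j$ for the next layer before pairing them. Let $\widetilde C_j$ be the set of ports in $C_j$ with cost at most $2^{-j-2}$, and put $C_{j+1}=\widetilde C_j'$. Since $j=O(\log\log n)$, this thinning loses only a factor $n^{o(1)}$.

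Before layer $t$, the exponent of $Z_j$ is at most $a(z+\eps)<a/(1+a)$. In this range each step of Lemma \ref{lem:step} divides exponents by $a$. Using part (a) for $A_j$ and part (b) for $\widetilde C_j$, we get whp
\[
|A_t|\le n^{a(z+\eps)+o(1)},\qquad|C_t|\ge n^{z-\eps-o(1)},\qquad\frac{|A_t|}{|C_t|}\le n^{-\theta+4\eps+o(1)}.
\]

\emph{Step 3: the edge is unseen.}
At most $n^{a/(1+a)}\le n^{1-\theta}$ vertices in the first $t$ layers have a route to $v$ ending with $e$. Whp none of them is a monitor. For a source $s$ beyond layer $t$, we claim that the route ends with $e$ with conditional probability at most $|A_t|/|C_t|$. For port routing this follows from Lemma \ref{lem:sym}, because $|C_t|\le Z_t$.

For perturbed routing and $h\in H_t$, let $\rho(h)$ be the least length of a path from $s$ that arrives through $h$ and has its other vertices beyond layer $t$. Put $\rho(h)=\infty$ if there is none. Condition on $\scF_t$, $\scL$ and the costs drawn so far. Permuting $H_t$, with each edge keeping its length, shows that the values $\rho(h)$ are exchangeable.

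Suppose the route ends with $e$. It arrives in $L_t$ through some $h\in A_t$, and its last $t$ edges cost more than $1/2$. From the vertex of any $h'\in C_t$ there is a path to $v$ with $t$ edges and cost at most $1/2$. Hence $\rho(h)<\rho(h')$ for all $h'\in C_t$. For a given $h$ this has probability at most $1/|C_t|$, which proves the claim.

A union bound over the monitors now gives probability $n^{\gamma-\theta+4\eps+o(1)}=o(1)$. Call a port \emph{hidden} if its edge is unseen and joins two distinct vertices of degree $b$. We have shown that the expected number of hidden ports is $\Omega(n)$ and that $\miss_n(k)=\Omega(1)$.

\emph{Step 4: unseen edges cause errors.}
Fix the monitors and the random bits of the estimator. Given $G$ and a hidden port at $v$, delete its edge and renumber the remaining ports in order. Call the result $G'$. Every route of $G$ from a monitor is still present and is still preferred to all other walks, so $G$ and $G'$ give the same data. The degree of $v$ differs, so $\widehat d_v$ is wrong in $G$ or in $G'$.

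The probability of a configuration is proportional to $\prod_wp_{d_w}/(\ell-1)!!$. Therefore
\[
\frac{\Pr[G]}{\Pr[G']}=\frac{(p_b/p_{b-1})^2}{\ell-1}=O(1/n).
\]
For perturbed routing, the same bound applies after integrating over the deleted length. Each pair $(G',v)$ arises in at most $nb^2$ ways, and each pair $(G,v)$ in at most $b$ ways. Summing, the expected number of hidden ports is at most $O(b^2)$ times the expected number of errors. Averaging over the monitors and the random bits finishes the proof.
\proofend

\emph{Discussion:}
Under port routing, Theorem \ref{thm:profile} shows that $n^\theta$ random monitors miss only $o(n)$ edges, so the merged map already has the correct degree at all but $o(n)$ vertices. By Theorem \ref{thm:lower}, no statistical correction achieves this with a smaller exponent. The theorem concerns individual degrees. It does not prevent fitting the law of $D$ to the data if the configuration model is assumed.

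\section{Conclusion}
\label{sec:end}
In the configuration model with i.i.d.\ degrees at least 3 and port routing, a bounded number of monitors can nearly complete the map exactly when the degree variance is finite. For power laws with $2<\tau<3$, any $n^{o(1)}$ monitors repeat one another, and the number of random monitors needed has exponent $(3-\tau)/(\tau-1)$.

The matching upper bound is proved only for port routing on the configuration multigraph. For other local rules we have a polynomial lower bound, and for perturbed routing a lower bound with exponent $\theta$. The exact exponents there are open. It would also be useful to have quantitative versions at $\tau=3$ and for preferential attachment graphs, and to know whether the monitors agree in the same way under policy routing.

\end{document}
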